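# Pareto-Optimal Fairness Over Time: A Dichotomy and a Doubly Exponential Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

When a decision is repeated, a lottery over decisions can be turned into a schedule. Lodi, Sankaranarayanan and Wang showed that $\lceil L/\epsilon\rceil$ periods reproduce the unfairness of a lottery up to $\epsilon$, where $L$ is a Lipschitz constant. They left open how to incorporate Pareto optimality. We determine, among concave and strictly increasing aggregation functions, when their guarantee extends to Pareto-optimal schedules. It extends if the aggregation function is an average up to a change of scale. For every other function in the class, Pareto-optimal schedules can approach fairness arbitrarily slowly. This happens on compact decision sets with a fixed number of stakeholders and a perfectly fair, Pareto-optimal lottery. We then consider the average minus half the mean absolute deviation. We construct instances with $O(m)$ stakeholders, $O(m)$ decisions and bounded integer utilities in which the least unfairness of a Pareto-optimal $T$-period schedule is $\Theta(T^{-1/2^{m-1}})$. For this aggregation function and integer utilities, a doubly exponential horizon is thus necessary in the worst case, and we show that one is sufficient.

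## 1 Introduction

A single decision, such as the position of an ambulance or the route of a shuttle, usually favors some stakeholders over others. If the decision is taken many times, the advantage can be rotated. A planner then needs to know how long the rotation must be.

**Fairness over time.** Lodi, Sankaranarayanan and Wang (2022), henceforth LSW, study this question when each stakeholder summarizes a sequence of utilities by a general *aggregation function*. Their *probabilistic relaxation* replaces schedules by lotteries. Their Theorem 4.4 rounds a lottery to a schedule of any length $T\ge\lceil L/\epsilon\rceil$, at an additional unfairness of at most $\epsilon$.

**Pareto optimality.** A schedule can be fair because it wastes utility. LSW identify the lack of Pareto optimality as a shortcoming of their approach. They mention deleting dominated decisions as one remedy, and ask for an abstract treatment. Deleting decisions is not enough, since a schedule of undominated decisions can itself be dominated. We therefore ask: given a Pareto-optimal lottery, how many periods are needed for a Pareto-optimal schedule that is almost as fair?

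**Contributions.** We call a schedule Pareto-optimal if no schedule *of the same length* dominates it. Such schedules exist for every length. Our results are the following.

1. Among concave, strictly increasing aggregation functions (Definition 2.1), the horizon can be bounded in terms of the lottery and $\epsilon$ if and only if the function is *additive*, that is, of the form $G(\frac1T\sum_t f(u^{(t)}))$ (Corollary 3.3). In the additive case the bound of LSW holds unchanged.

2. For each non-additive function in this class, the unfairness of Pareto-optimal schedules can be made to decay more slowly than any prescribed rate, simultaneously for all $T$, on a compact decision set (Theorem 3.2). Six stakeholders suffice for the combination of minimum and average that LSW use as their running example.

3. For the average minus half the mean absolute deviation, there are finite instances with $3m+6$ stakeholders and bounded integer utilities in which unfairness $\epsilon$ requires $(\Theta(1/\epsilon))^{2^{m-1}}$ periods, although $L=O(m)$ (Theorem 4.1). For this function and integer utilities, a horizon doubly exponential in a polynomial of the number of decisions always suffices (Theorem 4.2).

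All lower bounds allow the planner to choose the horizon. In all our instances, no single decision dominates another.

**Literature Review.** Lodi et al. (2021) introduce fairness over time with averaging, and compute the horizon needed for perfect fairness on simplicial decision sets. The closest work on Pareto optimality is that of Igarashi et al. (2023) on repeated allocation with additive utilities. Our notion is their "Pareto-optimal overall", and they observe that it is stronger than Pareto optimality in each round. They show that, for three or more agents, no fixed number of rounds guarantees envy-freeness together with Pareto optimality, while a number chosen for the instance does. We measure unfairness by differences of aggregated utilities, for which additivity causes no obstruction, and we prove that every departure from additivity in our class does. We know of no earlier horizon bounds for Pareto-optimal schedules under non-additive aggregation.

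Several ingredients are classical. Rounding inside the support of an efficient fractional solution is standard in fair division; see, for example, Aziz et al. (2020). The idea behind Section 3 comes from risk sharing. Under expected utility with common beliefs, the conditions for efficiency do not involve the probabilities (Borch, 1962), whereas in general marginal utilities depend on the whole distribution (Machina, 1982). Lemma B.1 is a nonsmooth separability argument in the tradition of Leontief (1947). Section 4 uses repeated squaring, the usual source of doubly exponential bounds in real algebraic geometry. Our contribution there is to make Pareto optimality enforce the squaring inequalities exactly, at every finite horizon.

**Paper Organization.** Section 2 sets up the problem. Section 3 presents the dichotomy, and Section 4 the doubly exponential bounds. Section 5 discusses the results. The proofs are in the appendix.

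## 2 Motivation & Problem Setting

There are $n$ stakeholders. We identify each admissible decision with its vector of utilities, so an *instance* is a nonempty compact set $X\subset\mathbb R^n$. A *lottery* is a finitely supported probability distribution on $X$. A *$T$-schedule* is an element of $X^T$. We also regard it as a lottery, through its frequencies.

**Example 2.1.** Let $X=\{(3,0),(0,3),(1,1)\}$, with utilities averaged over time. No decision dominates another, and using $(1,1)$ twice is perfectly fair. Yet using the other two decisions once each gives both stakeholders $3/2$.

### 2.1 Aggregation Functions

Following LSW, an *aggregation function* $\theta:\bigcup_{T\ge1}\mathbb R^T\to\mathbb R$ is unchanged when its argument is permuted, or is concatenated with copies of itself. Its value therefore depends only on the empirical distribution of the argument. For a rational probability vector $p$ and $u\in\mathbb R^k$, let $F_p(u)$ be the value of $\theta$ on a sequence in which $u_j$ has frequency $p_j$. Coordinates of weight zero are dropped. We call $p$ *positive* if all its entries are positive. We write $\theta(c)$ for the value on a one-term sequence, and $\partial F_p(u)$ for the set of supergradients.

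**Lemma 2.1.** *Let $\theta$ be concave and nondecreasing on each $\mathbb R^T$. Then $F_p(u)$ extends to a jointly continuous function of a positive real probability vector $p$ and $u\in\mathbb R^k$. The extension is concave and nondecreasing in $u$, and has the following properties.*

1. *Replacing $u$ by its $p$-weighted mean on each block of a partition of $\{1,\dots,k\}$ does not decrease $F_p(u)$.*
2. *If $u\in[-R,R]^k$ and $g\in\partial F_p(u)$, then $0\le g_j\le K_R:=\theta(R)-\theta(-R-1)$ for all $j$.*
3. *If $p$ is rational, $g\in\partial F_p(u)$ and $u_i<u_j$, then $g_j/p_j\le g_i/p_i$.*

The proof is in Appendix A. This extension is the "real extension" that LSW use to evaluate lotteries.

**Definition 2.1 (Regular and additive aggregation).** An aggregation function is *regular* if it is concave and nondecreasing on each $\mathbb R^T$, and $F_p$ is strictly increasing in each coordinate for every positive real $p$. It is *additive* if
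$$\theta(u^{(1)},\dots,u^{(T)})=G\Big(\frac1T\sum_{t=1}^T f(u^{(t)})\Big)$$
for continuous, strictly increasing functions $f$ and $G$ that do not depend on $T$.

Concavity expresses a preference for steady service. Two regular families built from the functions of LSW are
$$w\min+(1-w)\operatorname{avg}\quad(0<w<1),\qquad \operatorname{avg}-\lambda\operatorname{MAD}\quad(0<\lambda\le\tfrac12),\tag{2.1}$$
where MAD is the mean absolute deviation. If $Y$ is the utility in a random period, the second function equals
$$(1-2\lambda)\,\mathbb EY+2\lambda\,\mathbb E\min(Y,\mathbb EY).$$
It is concave and nondecreasing. It is strictly increasing because raising any entry raises $\mathbb EY$, and hence raises $\min(Y,\mathbb EY)$ at the largest new entry.

### 2.2 Pareto-Optimal Schedules

Let $y_i(\pi)$ be the aggregated utility of stakeholder $i$ under a lottery $\pi$. As in the running example of LSW, the unfairness is
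$$\phi(\pi)=\max_i y_i(\pi)-\min_i y_i(\pi).$$
We say that $\pi'$ *dominates* $\pi$ if $y(\pi')\ge y(\pi)$ and $y(\pi')\ne y(\pi)$.

**Definition 2.2 (Pareto optimality).** A lottery is *Pareto-optimal* if no lottery dominates it. A $T$-schedule is *Pareto-optimal* if no $T$-schedule dominates it. We write $\Psi_\infty(X)$ for the infimum of $\phi$ over Pareto-optimal lotteries, and $\Psi_T(X)$ for the infimum over Pareto-optimal $T$-schedules.

For regular $\theta$, a maximizer of $\sum_i y_i$ over $X^T$ exists and is Pareto-optimal. The Pareto-optimal version of the theorem of LSW would say that $\Psi_T(X)\le\phi(\pi)+L/T$ for every Pareto-optimal lottery $\pi$.

## 3 The Dichotomy

We begin with the easy direction, which is the standard support argument.

**Proposition 3.1.** *Let $\theta$ be additive and let $\pi$ be a Pareto-optimal lottery. Then every lottery supported within $\operatorname{supp}\pi$ is Pareto-optimal. If $\phi$ is $L$-Lipschitz in the maximum norm on these lotteries, then $\Psi_T(X)\le\phi(\pi)+L/T$ for all $T$.*

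The proof is in Appendix B.1. Our main result is that nothing of this kind holds for any other regular function.

**Theorem 3.2.** *Let $\theta$ be regular and not additive. There are an integer $k$, a number $\epsilon_0>0$, and a lottery $\pi^*$ on $k$ vectors of $\mathbb R^{k+3}$ with $\phi(\pi^*)=0$, such that the following hold.*

1. *For every sequence $\epsilon_1,\epsilon_2,\ldots\in(0,\epsilon_0]$ tending to zero, there is a compact instance $X$ in which $\pi^*$ is a Pareto-optimal lottery and*
$$\Psi_T(X)\ge\epsilon_T\qquad\text{for every }T\ge1.$$
2. *For every $Q$, there is a finite instance $X$ in which $\pi^*$ is a Pareto-optimal lottery and $\Psi_T(X)\ge\epsilon_0$ for every $T\le Q$.*

*In these instances no decision dominates another. For the functions in (2.1), one can take $k=3$.*

The proof is in Appendix B.2. It uses two stakeholders who can exchange utility between two kinds of periods. Because $\theta$ is not additive, their rates of exchange depend on how often each kind occurs. We choose the terms so that no trade is acceptable at the frequencies of $\pi^*$, while some small trade benefits both at *every* positive rational frequency vector. A third stakeholder gains much from even a small trade, and this gain is the source of the unfairness.

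The lottery $\pi^*$ does not depend on the sequence or on $Q$. Without Pareto optimality, rounding it gives unfairness $O(1/T)$ with the same constant in all these instances.

**Corollary 3.3.** *For a regular aggregation function $\theta$, the following are equivalent.*

1. *$\theta$ is additive.*
2. *For every $n$, every lottery $\pi$ on $\mathbb R^n$ and every $\epsilon>0$, there is a $Q$ such that $\min_{T\le Q}\Psi_T(X)\le\phi(\pi)+\epsilon$ for every finite instance $X$ in which $\pi$ is a Pareto-optimal lottery.*

Indeed, for additive $\theta$ the function $\phi$ is continuous on the lotteries supported within $\operatorname{supp}\pi$, and all of these are Pareto-optimal by Proposition 3.1. The converse is Theorem 3.2(2) with $\epsilon=\epsilon_0/2$.

## 4 The Doubly Exponential Horizon

Theorem 3.2 uses very small differences between utilities. One might hope that small integer data restore a short horizon, or at least the rate $1/T$. They restore neither. In this section,
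$$\theta=\operatorname{avg}-\tfrac12\operatorname{MAD}=\mathbb E\min(Y,\mathbb EY).\tag{4.1}$$
If all utilities lie in $[-U,U]$, this formula gives
$$|y_i(\pi)-y_i(\pi')|\le2U\|\pi-\pi'\|_1.\tag{4.2}$$
With $k$ decisions, the theorem of LSW therefore applies with $L=4Uk$.

**Theorem 4.1.** *Let $\theta$ be given by (4.1), let $m\ge1$, and put $\gamma=2^{1-m}$. There is an instance $X_m$ with $3m+6$ stakeholders, $33m+35$ decisions and integer utilities in $[-2^{12},2^{12}]$, such that $\Psi_\infty(X_m)=0$ and*
$$\min\{1,\ 2^8\,T^{-\gamma}\}\ \le\ \Psi_T(X_m)\ \le\ 2^{18}\,T^{-\gamma}\qquad\text{for every }T\ge1.$$
*No decision dominates another, and there is a perfectly fair schedule of four periods.*

The proof is in Appendix C.1. For $\epsilon<1$, a Pareto-optimal schedule of unfairness at most $\epsilon$ thus needs at least $(256/\epsilon)^{2^{m-1}}$ periods. The bound of LSW for the same instance is $O(m/\epsilon)$.

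The doubly exponential growth is the worst possible behavior for this aggregation function.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds for (4.1). If $X$ has $k$ decisions with integer utilities in $[-U,U]$, where $U\ge1$, and if $0<\epsilon<1$, then*
$$\Psi_T(X)\le\Psi_\infty(X)+\epsilon\qquad\text{for every }T\ge(2U/\epsilon)^{2^{Ck^2}}.$$

The proof is in Appendix C.2.

## 5 Discussion

The probabilistic relaxation suggests a two-step method: find a good lottery, and then round it. With additive aggregation, Pareto optimality can be imposed in the first step and survives the second. With any other regular aggregation function, there may be no short Pareto-optimal schedule of comparable fairness, so a better rounding procedure cannot help. Within the regular class, this failure affects exactly the functions that go beyond rescaled averaging.

**Limitations and future work.** The dichotomy assumes concavity and strict monotonicity, so it does not cover percentiles, threshold exceedance, or the pure minimum. The lower bounds concern Pareto optimality in its usual sense. If one only excludes improvements of more than $\epsilon$ for *every* stakeholder, it suffices to round a Pareto-optimal lottery so that each aggregated utility changes by at most $\epsilon$. Finally, Theorems 4.1 and 4.2 place the worst exponent of $1/\epsilon$ between $2^{\Omega(k)}$ and $2^{O(k^2)}$. We have not closed this gap, nor determined the least number of stakeholders in Theorem 3.2.

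# Appendix

## A Proof of Lemma 2.1

First let $p$ be positive and rational, with common denominator $N$. Let $\hat u\in\mathbb R^N$ list each $u_j$ exactly $Np_j$ times, and let $j(t)$ be the index listed in period $t$.

Averaging $\hat u$ over the permutations that preserve the blocks gives part 1, by symmetry and concavity. For part 2, monotonicity gives $g\ge0$, and
$$\textstyle\sum_j g_j\le F_p(u)-F_p(u-\mathbf 1)\le K_R.$$

Now take any $v\in\mathbb R^N$ and average it over the periods with the same index. The supergradient inequality then gives
$$\theta(v)\le F_p(u)+\frac1N\sum_{t=1}^N\frac{g_{j(t)}}{p_{j(t)}}(v_t-\hat u_t).\tag{A.1}$$
If $v$ is obtained from $\hat u$ by exchanging an entry of index $i$ with one of index $j$, this reads $0\le(g_i/p_i-g_j/p_j)(u_j-u_i)$. This proves part 3.

Let $q$ be another positive rational probability vector, and take $N$ to be a common denominator of both. A sequence with frequencies $q$ is obtained by changing $N\|p-q\|_1/2$ entries of $\hat u$, each by at most $2R$. By (A.1),
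$$F_q(u)-F_p(u)\le\frac{RK_R\,\|p-q\|_1}{\min_j p_j}.$$
The same holds with $p$ and $q$ exchanged. Hence $F_p(u)$ is locally Lipschitz in positive $p$, uniformly for bounded $u$. Since finite concave functions are continuous, this gives the jointly continuous extension. Concavity, monotonicity and part 1 pass to the limit. The proof of part 2 applies to real $p$ as well. ∎

## B Proofs in Section 3

### B.1 Proof of Proposition 3.1

Domination is determined by the vector $\mathbb E_\pi(f(x_1),\dots,f(x_n))$, which is linear in $\pi$. Suppose that $\operatorname{supp}\nu\subseteq\operatorname{supp}\pi$ and that $\nu'$ dominates $\nu$. For small $\delta>0$, the measure $\pi+\delta(\nu'-\nu)$ is a lottery that dominates $\pi$, a contradiction.

For the second claim, round each probability of $\pi$ up or down to a multiple of $1/T$, keeping the sum equal to one. ∎

### B.2 Proof of Theorem 3.2

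Let $E_k$ be the set of $u\in\mathbb R^k$ with distinct coordinates at which $F_p$ is differentiable for every positive rational $p$. Concave functions are differentiable almost everywhere, so $E_k$ has full measure. It is invariant under permutations of the coordinates. By regularity, every supergradient of $F_p$ has strictly positive entries when $p$ is positive.

We first extract a usable consequence of non-additivity.

**Lemma B.1.** *Let $\theta$ be regular and not additive. There are $k\ge2$ and $u\in E_k$ such that $\partial_1F_p(u)/\partial_2F_p(u)$ is not constant on the positive rational probability vectors $p$ with $p_1=p_2$.*

*Proof.* Suppose otherwise. By symmetry, for all $k$, all $u\in E_k$ and all $i\ne j$,
$$\frac{\partial_iF_p(u)}{\partial_jF_p(u)}=r_{ij}(u):=\frac{\partial_i\theta(u)}{\partial_j\theta(u)}\tag{B.1}$$
whenever $p$ is positive and rational with $p_i=p_j$. We show that $\theta$ is additive. Fix $k\ge4$.

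*The ratios depend on two coordinates only.* For small rational $\delta>0$, put $p^\delta=(a,a,\delta,\dots,\delta)$, where $a=(1-(k-2)\delta)/2\ge1/4$. The concave functions $F_{p^\delta}$ are locally uniformly bounded. Along some sequence $\delta\to0$, they therefore converge to a finite concave function $F$. Their gradients converge to $\nabla F$ at each point of $E_k$ where $F$ is differentiable (Rockafellar, 1970, Theorems 10.9 and 24.5).

We have $\theta(\min_j u_j)\le F(u)\le\theta(\max_j u_j)$. Thus $F$ has no maximizer, and its gradient never vanishes.

Let $\Omega=\{u:u_k>u_1\}$. For $u\in E_k\cap\Omega$, Lemma 2.1 gives
$$0\le\partial_kF_{p^\delta}(u)\le4\delta\,\partial_1F_{p^\delta}(u)\longrightarrow0.$$
By (B.1), also $\partial_lF_{p^\delta}(u)=r_{lk}(u)\,\partial_kF_{p^\delta}(u)\to0$ for $3\le l<k$. Hence $\partial_lF=0$ almost everywhere on $\Omega$ for every $l\ge3$. Since $F$ is locally Lipschitz and $\Omega$ is convex, $F(u)=F_0(u_1,u_2)$ on $\Omega$ for some function $F_0$.

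Passing to the limit in (B.1) gives $\partial_1F=r_{12}\,\partial_2F$ almost everywhere. On $\Omega$, both derivatives are then nonzero, because $\nabla F\ne0$. Put $r=\partial_1F_0/\partial_2F_0$. By symmetry of $\theta$,
$$r_{ij}(u)=r(u_i,u_j)\tag{B.2}$$
for almost every $u$ such that $u_l>u_i$ for some $l\notin\{i,j\}$.

*The gradient is separable.* Apply (B.2) to the first three coordinates on the region where $u_4$ is largest. This gives $r(x,y)\,r(y,z)=r(x,z)$ for almost every $(x,y,z)$. By Fubini's theorem we may fix $z$ so that the positive measurable function $\psi(x)=r(x,z)$ satisfies $r(x,y)=\psi(x)/\psi(y)$ for almost every $(x,y)$.

Now use (B.2) with $u_i$ the smallest coordinate. It shows that $\nabla\theta(u)$ is proportional to $(\psi(u_1),\dots,\psi(u_k))$ almost everywhere. By Lemma 2.1(3), $\psi(x)\ge\psi(y)$ for almost every pair $x<y$. So $\psi$ and $1/\psi$ are locally essentially bounded.

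*Integration.* The function $f_k(x)=\int_0^x\psi$ is an increasing, locally bi-Lipschitz map onto an open interval $J$. The function $v\mapsto\theta(f_k^{-1}(v_1),\dots,f_k^{-1}(v_k))$ is locally Lipschitz on $J^k$, and its partial derivatives are equal to each other almost everywhere. It therefore depends only on $\sum_j v_j$. Evaluating it on the diagonal gives
$$\theta(u)=\theta\Big(f_k^{-1}\Big(\frac1k\sum_{j=1}^k f_k(u_j)\Big)\Big)\qquad(u\in\mathbb R^k).$$

For even $k\ge4$, apply this formula to $(x,y,\dots,x,y)$. The left side is $\theta(x,y)$, whatever $k$ is. Since $c\mapsto\theta(c)$ is injective, the continuous map $f_k\circ f_4^{-1}$ preserves midpoints, and so it is affine. Thus $f_4$ can replace $f_k$ for all even $k\ge4$. Repeating an arbitrary sequence four times shows that $f_4$ works for every length. Hence $\theta$ is additive, a contradiction. ∎

For the functions in (2.1), the conclusion of the lemma holds with $k=3$. Take $u\in E_3$ close to $(0,2,3)$, and $p=(t,t,1-2t)$ with $t\in\{1/3,2/5\}$. The mean then lies between $u_1$ and $u_2$. The ratios for the two families are
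$$1+\frac{w}{(1-w)t}\qquad\text{and}\qquad1+\frac{2\lambda}{1-2\lambda t},$$
and both depend on $t$.

We now fix $k$ and $u$ as in Lemma B.1 and prove the theorem.

**Step 1: the terms of trade.** Let $P$ be the segment between two vectors that give different ratios in Lemma B.1. By Lemma 2.1, the set
$$\{(p,g):p\in P,\ g\in\partial F_p(u)\}$$
is compact. Its fibers over $P$ are nonempty and convex, so it is connected. The continuous function $g_1/g_2$ therefore takes all values in a nondegenerate interval of positive numbers.

Write $\bar q$ for $q$ with its first two entries exchanged. There are only countably many rational $q$. So we can fix $p\in P$ and $g\in\partial F_p(u)$ such that $\kappa=g_1/g_2$ satisfies
$$\partial_1F_q(u)\,\partial_1F_{\bar q}(u)\ne\kappa^2\,\partial_2F_q(u)\,\partial_2F_{\bar q}(u)\tag{B.3}$$
for every positive rational probability vector $q$. Note that $p$ is positive and $p_1=p_2$. Put $v^*=F_p(u)$ and $\eta_0=\min(1,\kappa)/4$.

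**Step 2: the instance.** Every decision has a *state* $j\in\{1,\dots,k\}$. In states 1 and 2 there is one decision for each *trade* $h\in[-\eta_0,\eta_0]$. Each other state has one decision. The stakeholders are two *traders* $a$ and $b$, a *broker*, and $k$ *guards*.

Choose $c$ with $\theta(c)=v^*$. Let $\omega:[0,\eta_0]\to[0,1]$ be a continuous nondecreasing function with $\omega(0)=0$, to be fixed in Step 4. The utilities of the first three stakeholders are as follows.

| State | Trader $a$ | Trader $b$ | Broker |
|---|---|---|---|
| $1$ | $u_1+h-h^2$ | $u_2-\kappa h-h^2$ | $c+\omega(\lvert h\rvert)$ |
| $2$ | $u_2-\kappa h-h^2$ | $u_1+h-h^2$ | $c+\omega(\lvert h\rvert)$ |
| $j\ge3$ | $u_j$ | $u_j$ | $c$ |

Guard $j$ receives $c_j+1$ in state $j$, and $c_j$ otherwise. This guard's aggregated utility is a strictly increasing function $V_j$ of the frequency of state $j$. By the intermediate value theorem, we can choose $c_j$ so that $V_j(p_j)=v^*$.

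The resulting set $X$ is compact. Decisions in different states are incomparable because of the guards. Decisions in the same state are incomparable because, on $[-\eta_0,\eta_0]$, the function $h-h^2$ is strictly increasing and $-\kappa h-h^2$ is strictly decreasing.

Let $\pi^*$ choose state $j$ with probability $p_j$, with zero trade. It does not depend on $\omega$. Since $p_1=p_2$, it gives every stakeholder $v^*$.

**Step 3: $\pi^*$ is Pareto-optimal.** Suppose $y(\pi)\ge y(\pi^*)$. The guards force each state $j$ to have probability at least $p_j$, and hence exactly $p_j$. Apply Lemma 2.1(1) with the states as blocks, and then the supergradient inequality. Since $g_1=\kappa g_2$, the terms linear in $h$ cancel, and
$$y_a(\pi)+y_b(\pi)\le2v^*-(g_1+g_2)\sum_{j=1}^2\mathbb E_\pi[h^2\mid\text{state }j].$$
So all trades are zero, and $\pi=\pi^*$.

**Step 4: the remaining parameters.** Let $q$ be a positive rational vector of state frequencies. Suppose that trade $h_1$ is used throughout state 1 and trade $h_2$ throughout state 2. The traders then obtain
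$$R_q(h)=\begin{pmatrix}F_q(u_1+h_1-h_1^2,\ u_2-\kappa h_2-h_2^2,\ u_3,\dots,u_k)\\ F_{\bar q}(u_1+h_2-h_2^2,\ u_2-\kappa h_1-h_1^2,\ u_3,\dots,u_k)\end{pmatrix}.$$
The map $R_q$ is differentiable at $0$, and its Jacobian $J_q$ there is invertible by (B.3). Choose $d_q$ with $\|d_q\|_\infty=1$ such that both entries of $J_qd_q$ are positive. Uniformly for $\|h\|_\infty\le\eta$,
$$R_q(h+2\eta d_q)-R_q(h)=2\eta J_qd_q+o(\eta)\qquad(\eta\to0).$$
For each $T$, only finitely many $q$ have $Tq\in\mathbb Z^k$. We can therefore choose $\eta_0/3\ge\eta_1>\eta_2>\cdots$, tending to zero, such that for all these $q$,
$$R_q(h+2\eta_Td_q)>R_q(h)\ \text{ in both entries whenever }\|h\|_\infty\le\eta_T.\tag{B.4}$$

Put $W(\beta)=F_{(p_1/2,\,1-p_1/2)}(c+\beta,c)$. This function is continuous and strictly increasing, and $W(0)=v^*$. Fix $\epsilon_0>0$ with
$$2\epsilon_0\le W(1)-v^*,\qquad\epsilon_0<v^*-V_j(p_j/2)\quad\text{for all }j.$$

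Given the sequence $(\epsilon_T)$, replace each term by the supremum of its tail, so that the sequence is nonincreasing. Define $\beta_T\in(0,1]$ by $W(\beta_T)=v^*+2\epsilon_T$. Then $\beta_T$ is nonincreasing and tends to zero. Set $\omega(\eta_T)=\beta_T$ and $\omega(0)=0$, interpolate linearly, and keep $\omega$ constant on $[\eta_1,\eta_0]$.

**Step 5: nearly fair schedules are dominated.** Let $s$ be a $T$-schedule with $\phi(s)\le\epsilon_T$ and state frequencies $q$. We prove:

$(*)$ *Some $T$-schedule has the same state as $s$ in every period, and is strictly better for both traders and for the broker.*

Such a schedule dominates $s$, because the guards are unaffected.

Some $j$ has $q_j\le p_j$, so some guard obtains at most $v^*$. Hence the broker obtains at most $v^*+\epsilon_T$. The broker also obtains at least $v^*$, so each guard obtains at least $v^*-\epsilon_0$. It follows that $q_j>p_j/2$ for all $j$.

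For $h\in[-\eta_0,\eta_0]^2$, let $s[h]$ have the states of $s$ and the constant trades $h_1,h_2$. If $\|h\|_\infty\ge\eta_T$, then $s[h]$ gives the broker at least $W(\beta_T)=v^*+2\epsilon_T$, which is strictly more than $s$ does.

Let $\bar h=(\bar h_1,\bar h_2)$ be the mean trades of $s$ in states 1 and 2. By Lemma 2.1(1) and the strict convexity of $h^2$, both traders strictly prefer $s[\bar h]$ to $s$, unless $s=s[\bar h]$. There are two cases.

- If $\|\bar h\|_\infty\ge\eta_T$, the broker strictly prefers $s[\bar h]$. In particular $s\ne s[\bar h]$, so $s[\bar h]$ satisfies $(*)$.
- If $\|\bar h\|_\infty<\eta_T$, put $h'=\bar h+2\eta_Td_q$. Then $\eta_T\le\|h'\|_\infty\le\eta_0$, and $s[h']$ satisfies $(*)$ by (B.4).

This proves part 1 of the theorem.

**Step 6: finite instances.** Apply the construction to a sequence with $\epsilon_T=\epsilon_0$ for $T\le Q$. For each $T\le Q$, the set $\{s\in X^T:\phi(s)\le\epsilon_0\}$ is compact.

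For a fixed schedule $s'$, the set of $s\in X^T$ for which $s'$ satisfies $(*)$ is open. This is because the three inequalities are strict, and decisions in different states are at distance at least one. So finitely many schedules $s'$ suffice for all $s$ with $\phi(s)\le\epsilon_0$ and all $T\le Q$.

Keep only the decisions used by these schedules and by $\pi^*$. In this finite instance, every schedule of length at most $Q$ and unfairness at most $\epsilon_0$ is dominated. The lottery $\pi^*$ remains Pareto-optimal. This proves part 2. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 4.1

**The instance.** Let $D=2^{12}$. The set of states is $S=\{A,B,C,1,\dots,m\}$. Let $q^\circ$ be the distribution with $q^\circ(A)=1/2$ and $q^\circ(B)=q^\circ(C)=1/4$.

For $H\subseteq S$, a stakeholder of *type* $H$ has *base utility*
$$D\big(\mathbf 1[\sigma\in H]-q^\circ(H)^2\big)$$
in state $\sigma$. By (4.1), under state frequencies $q$ these base utilities aggregate to
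$$D\big(q(H)^2-q^\circ(H)^2\big).\tag{C.1}$$

For each state $\sigma$ there is a *guard* of type $S\setminus\{\sigma\}$. There is also one *broker*. Finally, there are $m+1$ *tests*. Each test has an integer $N$ and its own two *traders*, of types $H$ and $H'$.

| Test | $H$ | $H'$ | $N$ |
|---|---|---|---|
| $0$ | $\{A\}$ | $\{C\}$ | $3$ |
| $j$, for $1\le j<m$ | $\{A,j,j+1,\dots,m\}$ | $S\setminus\{A,j\}$ | $9$ |
| $m$ | $\{C\}$ | $S\setminus\{A,m\}$ | $3$ |

Each state has a *base decision*. It gives the broker $0$ and everyone else their base utility. For each test and each intensity $\ell\in\{1,\dots,16\}$, there are two *trade decisions*:

- in state $A$, the utilities of the first and second trader of the test change by $+\ell$ and $-\ell$;
- in state $B$, they change by $-\ell$ and $+N\ell$.

A trade decision gives the broker $D$, and gives all remaining stakeholders their base utility.

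There are $3m+6$ stakeholders and $33m+35$ decisions. Every trader's type has $q^\circ$-measure $1/4$ or $1/2$, and trades change a trader's utility by at most $144$. So all utilities are integers in $[-D,D]$. The guards make decisions in different states incomparable, and the traders do so within a state. The base decisions $A,A,B,C$ form a schedule that gives everyone aggregated utility $0$.

**The effect of trades.** Call $q$ *central* if every trader's type has $q$-measure in $[1/8,7/8]$. Consider a lottery with central state frequencies $q$, and a trader of type $H$. Since $D/8>2\cdot144$, this trader's mean utility lies above all the utilities received outside $H$ and below all those received in $H$. So (4.1) becomes
$$\mathbb E\big[Y\,\mathbf 1[\sigma\notin H]\big]+q(H)\,\mathbb EY.$$
For fixed $q$, this is linear in the trades. A change of utility in state $\sigma$ has weight
$$w_H(\sigma)=q(H)+\mathbf 1[\sigma\notin H].$$
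Put $\rho(H)=w_H(A)/w_H(B)$.

Fix a test. Let $\alpha_A$ and $\alpha_B$ be the expected intensities of its trades in states $A$ and $B$, with all other decisions counted as zero. Relative to (C.1), its two traders gain
$$w_H(A)\,\alpha_A-w_H(B)\,\alpha_B\qquad\text{and}\qquad N\,w_{H'}(B)\,\alpha_B-w_{H'}(A)\,\alpha_A.$$
Both gains are nonnegative exactly when
$$\rho(H')\,\alpha_A\le N\alpha_B\le N\rho(H)\,\alpha_A.\tag{C.2}$$

Say that $q$ *passes* the test if $N\rho(H)<\rho(H')$. If $q$ passes, then (C.2) forces $\alpha_A=\alpha_B=0$. If $q$ fails, then (C.2) holds for
$$\alpha_A=w_H(B),\qquad\alpha_B=w_H(A).\tag{C.3}$$

**What the tests say.** For $1\le j\le m$, put
$$Z_j=q(\{j,\dots,m\}),\qquad x_j=q(A)-\tfrac12+Z_j.$$
Since $\rho(\{C\})=1$, test $0$ is passed exactly when $q(A)<1/2$, and test $m$ exactly when $x_m>0$.

In test $j$ with $1\le j<m$, the two types have measures $h=\frac12+x_j$ and $h'=\frac12-x_j+Z_{j+1}$. The test reads $9hh'<(1+h)(1+h')$, and
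$$(1+h)(1+h')-9hh'=8x_j^2-(3+8x_j)Z_{j+1}.$$
So a central $q$ passes all tests if and only if
$$q(A)<\tfrac12,\qquad x_m>0,\qquad(3+8x_j)Z_{j+1}<8x_j^2\quad(1\le j<m).\tag{C.4}$$

**The lower bound.** Let $s$ be a Pareto-optimal $T$-schedule with unfairness $\phi\le1$. Let $q$ be its state frequencies, and let $t$ be the fraction of periods with a trade.

The broker obtains $Dt^2\ge0$. Some state has $q(\sigma)\ge q^\circ(\sigma)$, and its guard obtains at most $0$. Hence $|y_i(s)|\le\phi$ for all $i$. For the broker, this gives $t\le1/64$. For the guards of $A$, $B$ and $C$, formula (C.1) gives
$$|q(\sigma)-q^\circ(\sigma)|\le\frac{2\phi}{D}\quad(\sigma=A,B,C),\qquad\text{and so}\qquad Z_1\le\frac{6\phi}{D}.\tag{C.5}$$
In particular, $q$ is central. Moreover, each of the base decisions $A$ and $B$ is used in at least $(\frac14-\frac2D-\frac1{64})T\ge T/8$ periods.

Suppose that $q$ fails a test. For the values in (C.3), both $T\alpha_A$ and $T\alpha_B$ are positive integers, and both are at most $2T$. Each period can carry any intensity up to $16$. We can therefore add trades with exactly these total intensities, by replacing base decisions in states $A$ and $B$. This leaves $q$ unchanged. By linearity and (C.2), neither trader of the test loses. The broker gains, and nobody else is affected. This contradicts the Pareto optimality of $s$.

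Thus (C.4) holds. Its first two conditions give $0<x_j<Z_j$ for every $j$, and hence $Z_m\ge1/T$. The third gives $\frac83Z_{j+1}<(\frac83Z_j)^2$. Consequently,
$$\frac1T\le\frac83Z_m\le\Big(\frac83Z_1\Big)^{2^{m-1}}.$$
With (C.5), this yields $\phi\ge\frac D{16}T^{-\gamma}=2^8T^{-\gamma}$, as required.

**The upper bound.** If $T^{-\gamma}>1/32$, the trivial bound $\phi\le2D$ suffices. So assume $T^{-\gamma}\le1/32$.

Set $Z_m=2/T$. For $j=m-1,\dots,1$, let $Z_j$ be the least multiple of $1/T$ that is at least $\sqrt{2Z_{j+1}}$. Since $\sqrt8+1<4$, induction gives $Z_j\le4T^{-2^{j-m}}$. Therefore
$$\frac2T=Z_m\le\dots\le Z_1\le4T^{-\gamma}\le\frac18.$$
These numbers determine the frequencies of the states $1,\dots,m$. Set
$$q(A)=\frac{\lceil T/2\rceil-1}{T},\qquad q(C)=\frac{\lfloor T/4\rfloor}{T},$$
and give the remaining mass to $B$. Then $1/8\le q(B)\le1/4$, and $q$ is central. Let $s$ be a $T$-schedule of base decisions with these frequencies.

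We have $\frac12-\frac1T\le q(A)<\frac12$, so $0<Z_j/2\le x_j<1/8$ for all $j$. Hence, for $j<m$,
$$(3+8x_j)Z_{j+1}<4Z_{j+1}\le2Z_j^2\le8x_j^2.$$
So $q$ passes all tests.

Consider any lottery that is at least as good as $s$ for everyone. Because of the guards, no state is more frequent than under $q$, so its state frequencies equal $q$. By (C.2), it contains no trades. Thus $s$ is Pareto-optimal even among lotteries.

Finally, $q\le q^\circ$ on each of $A$, $B$ and $C$, so $|q(H)-q^\circ(H)|\le Z_1$ for every $H$. By (C.1),
$$\phi(s)\le4DZ_1\le16D\,T^{-\gamma}.$$
This proves the upper bound. Letting $T\to\infty$ gives $\Psi_\infty(X_m)=0$. ∎

### C.2 Proof of Theorem 4.2

We use the following case of effective quantifier elimination (Basu et al., 2006, Theorem 14.16). Consider a first-order formula over the reals with one free variable and two blocks of $k$ quantified variables. Suppose that its polynomials have degree at most two and integer coefficients of bit size at most $\tau$. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of bit size at most $\tau\,2^{O(k^2)}$.

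Identify lotteries with points of the simplex $\Delta\subset\mathbb R^k$. Let $u_{ij}$ be the utility of decision $j$ to stakeholder $i$. By (4.1),
$$y_i(p)=\min_{I\subseteq\{1,\dots,k\}}\Big[\sum_{j\in I}p_ju_{ij}+\Big(\sum_{j\notin I}p_j\Big)\Big(\sum_{j=1}^kp_ju_{ij}\Big)\Big].$$
So $y_i$ is a minimum of quadratic polynomials with integer coefficients of absolute value at most $2U$. In particular, $y$ is continuous on $\Delta$, and Pareto-optimal lotteries exist.

Choose $t\in(\Psi_\infty(X),\Psi_\infty(X)+\epsilon]$ to be a multiple of $1/\lceil1/\epsilon\rceil$. Let $Z$ be the set of $\delta>0$ such that
$$\exists p\in\Delta\ \ \forall q\in\Delta:\qquad y(q)\ge y(p)-\delta\mathbf 1\ \Longrightarrow\ \phi(q)\le t.\tag{C.6}$$

The set $Z$ is nonempty. To see this, take a Pareto-optimal $p$ with $\phi(p)<t$. If this $p$ failed for every $\delta>0$, compactness would give a $q$ with $y(q)\ge y(p)$ and $\phi(q)\ge t$. Such a $q$ would dominate $p$. Since (C.6) remains true when $\delta$ decreases, $Z$ is an interval with left endpoint zero.

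Condition (C.6) has the form described above, with $\tau=O(\log(2U/\epsilon))$. If $Z$ is bounded, its right endpoint is therefore a positive root of a nonzero integer polynomial with coefficients of bit size $\tau\,2^{O(k^2)}$. Cauchy's bound on nonzero roots shows that, whether or not $Z$ is bounded, it contains some
$$\delta\ge(2U/\epsilon)^{-2^{O(k^2)}}.$$

Let $p$ witness (C.6) for this $\delta$, and let $T\ge2Uk/\delta$. Round $p$ to a $T$-schedule $s$, changing each probability by at most $1/T$. By (4.2), $y(s)\ge y(p)-\delta\mathbf 1$. Since $X^T$ is finite, there is a Pareto-optimal $T$-schedule $s'$ with $y(s')\ge y(s)$. By (C.6),
$$\phi(s')\le t\le\Psi_\infty(X)+\epsilon.$$
For a large enough absolute constant $C$, we have $2Uk/\delta\le(2U/\epsilon)^{2^{Ck^2}}$, which completes the proof. ∎
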